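# A LOWER BOUND FOR MULTIVARIATE TAIL ESTIMATION WITH THRESHOLDS CHOSEN FROM THE MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Samorodnitsky use the sorted marginal samples to select the number of extremes in the rank estimator of a multivariate tail measure. We bound what any rule of this kind can achieve. We consider families of heavy tailed laws with common marginals that dominate a Pareto type density, differ by at most a multiple of it, and have bivariate marginals approaching each other in the tail at a square integrable rate. For every rule based on the sorted marginals, a single nonrandom choice does as well, up to a constant factor, at every law of the family whose bias is almost increasing. For power law or vanishing biases, the smallest worst case loss against the best threshold has exact order $n^{1/8}$. We show that the square integrability condition is sharp, and give a three-dimensional example related to CoVaR.

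*Key words and phrases.* Extremes, tail measure, threshold selection, adaptation, broken sample, CoVaR.

## 1. Introduction

Large losses on related assets tend to arrive together, and the strength of this dependence changes with the size of the losses. To estimate its limit one keeps roughly the $k$ most extreme of $n$ observations. A small $k$ gives a noisy estimate, while a large $k$ measures the dependence at the wrong level.

For nonrandom $k$ this trade-off is well understood; see e.g. Drees and Huang (1998) and Goix et al. (2015). Nguyen and Samorodnitsky (2013) proposed to select $k$ by a sequential test on each marginal sample, and proved that the resulting estimator of the tail measure is consistent. One may hope that a better test, or a better way of combining the marginals, would strengthen consistency to an optimal rate of convergence.

The sorted marginal samples do carry information about the dependence, since their fluctuations are correlated. Theorem 5 below gives a case where this information suffices to select $k$. Our main result shows, however, that it does not help within families of tail dependent laws that satisfy the density bounds of Section 2 and have common marginals and sufficiently close bivariate tails. Up to a constant factor, a rule that sees only the sorted marginals is then no better than a nonrandom number, provided the bias is almost increasing. This is so at every sample size, even if the rule is given the true marginals and the true tail measure.

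Sections 2 and 3 introduce the laws and the estimator. Section 4 contains the lower bound and the comparison inequality behind it. In Section 5 we find the exact price of selecting $k$ from the marginals and show that our closeness condition is sharp. Section 6 concerns CoVaR. The two main proofs are in the appendices.

## 2. Tail measures and matched laws: A summary

Fix $d\ge2$ and $\alpha>0$, and let $\|\cdot\|$ be the maximum norm. The letters $c$ and $K$ denote positive finite constants that may change from line to line. They never depend on $n$ or on the rule selecting $k$.

Let $Z$ be a random vector in $[0,\infty)^d$ with law $P$ and continuous marginals $F_1,\dots,F_d$. Put $U^{(j)}=1-F_j(Z^{(j)})$ and
$$H(u)=P\big(U^{(j)}\le u_j\text{ for some }j\big),\qquad u\in[0,1]^d .$$
The law has a standardized tail measure $\nu_*$ if the limit $\ell(x)=\lim_{t\downarrow0}H(tx)/t$ exists for all $x\ge0$. In that case
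$$\ell(x)=\nu_*\{y:\ y_j\ge1/x_j\text{ for some }j\},$$
and $\ell$ determines $\nu_*$; see Resnick (2007).

For $z\in[0,\infty)^q$ write $w_q(z)=(1\vee\|z\|)^{-\alpha-q}$. Let $\mathcal P$ be the set of laws with continuous marginals and a tail measure such that, for some $\kappa>0$,
$$P(dz)\ge\kappa\,w_d(z)\,dz,\qquad P(\|Z\|>s)\le\kappa^{-1}s^{-\alpha},\quad s>0. \tag{2.1}$$
This class contains the multivariate $t$ laws with $\alpha$ degrees of freedom restricted to the positive orthant. It does not contain asymptotically independent or completely tail dependent laws.

We call $P,P'\in\mathcal P$ *matched* if they have the same one-dimensional marginals, $P'-P$ has a density $\Delta$, and for some $\kappa>0$
$$|\Delta|\le\kappa^{-1}w_d,\qquad A:=\int_1^\infty a(s)^2\,\frac{ds}{s}<\infty . \tag{2.2}$$
Here
$$a(s)=\max_{|J|=2}\ \operatorname*{ess\,sup}_{\|z\|>s}\ \frac{|\Delta_J(z)|}{w_2(z)},$$
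and $\Delta_J$ is the marginal of $\Delta$ on the coordinates in $J$. We use one $\kappa$ for (2.1) and (2.2).

Being matched is an equivalence relation, and it leaves the second order behaviour largely free. Suppose, for instance, that two laws with the same marginals have densities comparable to $w_d$. If both densities equal the same homogeneous function up to factors $1+O(\|z\|^{-\gamma})$, with possibly different $\gamma>0$, then the laws are matched.

Strictly increasing transformations of the coordinates change neither the ranks nor the information in the sorted marginal samples. Our results therefore transfer to arbitrary continuous marginals, including second order regularly varying ones with different tail indices.

## 3. The risk of the rank estimator

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$. Let $r_i^{(j)}$ be the rank of $Z_i^{(j)}$ in the $j$th marginal sample, the largest value having rank 1. The rank estimator of $\nu_*$ puts mass $1/k$ at each point $(k/r_i^{(1)},\dots,k/r_i^{(d)})$. The corresponding estimator of $\ell$ and its error are
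$$\hat\ell_k(x)=\frac1k\,\#\{i:\ r_i^{(j)}\le kx_j\text{ for some }j\},\qquad L_n(k)=\sup_{x\in[0,1]^d}|\hat\ell_k(x)-\ell(x)| .$$
Note that $L_n(k)\le d$. For a possibly random $N\in\{1,\dots,n\}$ put
$$R_n(N,P)=E_P L_n(N),\qquad R_n^*(P)=\min_{1\le k\le n}R_n(k,P).$$

The bias and the stochastic error are
$$b(t)=\sup_{x\in[0,1]^d}\Big|\frac{H(tx)}{t}-\ell(x)\Big|,\qquad D_n(k)=\sup_{x\in[0,1]^d}\Big|\hat\ell_k(x)-\frac nk H\Big(\frac{kx}{n}\Big)\Big| ,$$
where $0<t\le1$. They satisfy
$$|L_n(k)-b(k/n)|\le D_n(k),\qquad E\max_{k\le j\le n}D_n(j)\le Kk^{-1/2}, \tag{3.1}$$
with $K$ depending only on $d$. The second bound is of a standard type, and we verify it in Appendix B.

We call $b$ *almost increasing* if $b(s)\le Kb(t)$ whenever $s\le t$. We say that $P$ has *bias exponent* $\beta\in(0,\infty)$ if $ct^\beta\le b(t)\le Kt^\beta$, and bias exponent $\infty$ if $b$ vanishes near zero. Since $tb(t)$ is nondecreasing and $b\le d$, these properties need only be checked for small $t$. A law with a bias exponent has an almost increasing bias.

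## 4. The choice of $k$ from the marginals

In one dimension, data driven choices of $k$ nearly attain the best rate for the tail index; see Drees and Kaufmann (1998) and Boucheron and Thomas (2015). Nguyen and Samorodnitsky (2012) stop when a test of exponentiality first rejects, and Nguyen and Samorodnitsky (2013) take the smallest of the $d$ marginal stopping times. The procedures of Stărică (1999) and Wan and Davis (2019) use the joint observations instead. Wan and Davis stress that a threshold adequate for a one-dimensional tail need not be adequate for the dependence. The theorem below turns this concern into a lower bound.

Let $\mathcal M_n$ be the $\sigma$-field generated by the $d$ sorted marginal samples and an independent random seed. A *marginal rule* is any $\mathcal M_n$-measurable $N\in\{1,\dots,n\}$. The rule of Nguyen and Samorodnitsky (2013) is marginal, and remains so under any change of its univariate test, its tuning, or its way of combining the coordinates.

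**Theorem 1.** *Let $P'\in\mathcal P$, let $n\ge1$, let $N$ be a marginal rule, and let the integer $k$ be a median of $N$ under $P'$. For every $P$ matched with $P'$,*
$$R_n(N,P)\ \ge\ c\,\Big(k^{-1/2}+\inf_{k/n\le t\le1}b(t)\Big), \tag{4.1}$$
*where $b$ is the bias of $P$ and $c$ depends only on $d,\alpha,\kappa,A$. If $b$ is almost increasing, then*
$$R_n(k,P)\le K\,R_n(N,P), \tag{4.2}$$
*with $K$ depending only on $P$ and $P'$.*

The proof is given in Appendix B.

The same $k$ serves for all laws matched with $P'$. Applying the theorem to nonrandom rules and using (3.1), we find that a law in $\mathcal P$ with bias exponent $\beta$ has
$$R_n^*(P)\asymp n^{-\beta/(1+2\beta)}, \tag{4.3}$$
read as $n^{-1/2}$ when $\beta=\infty$. For finite $\beta$ this is the rate familiar from Drees and Huang (1998).

**Corollary 2.** *Let $P$ and $P'$ be matched, and let $P$ have bias exponent $\beta<\infty$. Every marginal rule satisfies*
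$$R_n(N,P)\,R_n(N,P')^{2\beta}\ \ge\ c\,n^{-\beta}. \tag{4.4}$$
*In particular, no sequence of marginal rules attains the rate (4.3) at two matched laws with different bias exponents.*

*Proof.* By (4.1), $R_n(N,P')\ge ck^{-1/2}$ and $R_n(N,P)\ge c(k/n)^\beta$. This gives (4.4). If $P'$ has a larger exponent than $P$ and both rates are attained, the left side of (4.4) is $o(n^{-\beta})$. $\square$

Theorem 1 rests on a comparison of the laws of the sorted marginals, which are known as a *broken sample*. DeGroot and Goel (1980) studied the information in a Gaussian broken sample. Bai and Hsing (2005) showed that a bivariate law with finite $\chi^2$-information and maximal correlation below one cannot be consistently distinguished from independence using a broken sample. Jiao, Wu and Xu (2025) proved the converse. Tail dependence makes the $\chi^2$-information infinite, so we cannot pass through independence and must compare two dependent laws directly.

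**Theorem 3.** *If $P$ and $P'$ are matched, then for all $n$ and all $\Gamma\in\mathcal M_n$,*
$$P(\Gamma)\le e^2\,P'(\Gamma)^{c},$$
*where $c>0$ depends only on $d,\alpha,\kappa,A$. The same holds with $P$ and $P'$ interchanged.*

The proof is given in Appendix A.

## 5. Testing the bound on examples

In the examples $\alpha=1$, and $\Theta$ is a Pareto variable with $P(\Theta>s)=1/s$ for $s\ge1$.

**Example 5.1.** This is a model in which correlation varies with volatility. Let $\varepsilon:[1,\infty)\to[0,1/2]$ be nonincreasing with limit zero. Given $\Theta=s$, let $V$ have density
$$1+\varepsilon(s)(2v_1-1)(2v_2-1),\qquad v\in[0,1]^d,$$
and let $P_\varepsilon$ be the law of $Z=\Theta V$.

The law $P_0$ has density $w_d/(d+1)$, and the density of $P_\varepsilon$ lies between $1/2$ and $3/2$ times this. The marginals do not depend on $\varepsilon$, and $P_\varepsilon(Z^{(j)}>z)=1/(2z)$ for $z\ge1$. For the pair $P_0,P_\varepsilon$ we have $a(s)\le\varepsilon(s)$.

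Let $u\in[0,1/2]^d$. Under $P_0$, the function $H(u)=2E\max_j u_jV_j$ is homogeneous and so equals $\ell(u)$. Thus $P_0$ has bias exponent $\infty$. Under $P_\varepsilon$, with the same $\ell$ and with $v_j=1\wedge(2u_js)^{-1}$,
$$\ell(u)-H(u)=\int_1^\infty\varepsilon(s)\,v_1(1-v_1)\,v_2(1-v_2)\prod_{j>2}v_j\ \frac{ds}{s^2}. \tag{5.1}$$
If $\|u\|\le t\le1/2$, the integrand vanishes for $s\le1/(2t)$. If $u=(t,t,0,\dots,0)$, the range $1/(2t)\le s\le1/t$ contributes at least $ct\,\varepsilon(1/t)$. Hence all these laws have the same tail measure, and
$$c\,\varepsilon(1/t)\le b(t)\le2\,\varepsilon\big(1/(2t)\big),\qquad t\le1/2 .$$
In particular, $\varepsilon(s)=s^{-\beta}/2$ gives a law matched with $P_0$ and having bias exponent $\beta$.

This family determines the price of selecting $k$ from the marginals.

**Theorem 4.** *(a) Let $\varepsilon(s)=s^{-1/2}/2$. For every $n$ and every marginal rule $N$,*
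$$\max_{P\in\{P_0,P_\varepsilon\}}\frac{R_n(N,P)}{R_n^*(P)}\ \ge\ c\,n^{1/8}.$$

*(b) For every $P\in\mathcal P$ with a bias exponent $\beta\in(0,\infty]$,*
$$\frac{R_n(\lceil n^{3/4}\rceil,P)}{R_n^*(P)}=O(n^{1/8}).$$

*Proof.* By (4.4), the product of the two risks in (a) is at least $cn^{-1/2}$. By (4.3), the product of the two denominators is at most $Kn^{-3/4}$. This proves (a).

By (3.1), the risk in (b) is $O(n^{-3/8}+n^{-\beta/4})$, with no second term if $\beta=\infty$. The exponent $\beta/(1+2\beta)$ is at most $3/8+1/8$. It is also at most $\beta/4+1/8$, because $8\beta\le(1+2\beta)^2$. $\square$

The polynomial loss is due to the restriction to marginal rules. A routine application of the method of Lepski (1990) to the joint ranks loses only a factor $O(\log n)$ at every law in (b); see the end of Appendix B.

Next we show that the integral condition in (2.2) is sharp.

**Theorem 5.** *In Example 5.1, let $\varepsilon$ be strictly positive. There are marginal rules $N_n$ such that $\sqrt n\,L_n(N_n)$ is tight under $P_0$ and $L_n(N_n)\to0$ in probability under $P_\varepsilon$ if and only if*
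$$\int_1^\infty\varepsilon(s)^2\,\frac{ds}{s}=\infty .$$

*Proof.* Suppose the integral is finite, so that the laws are matched. If $\sqrt nL_n(N_n)$ is tight under $P_0$, Lemma B.1 shows that the medians of $N_n$ under $P_0$ are at least $\eta n$ for some $\eta>0$. By (4.1),
$$R_n(N_n,P_\varepsilon)\ge c\inf_{t\ge\eta}b(t)>0 .$$
Since the error is bounded, it does not tend to zero in probability.

Suppose the integral is infinite. We test between the laws by correlating marginal counts, in the spirit of the histogram tests of Jiao, Wu and Xu (2025). Put $\xi_i^{(j)}(t)=1\{U_i^{(j)}\le t\}-t$. For $2\le2^m\le n$ let
$$Y_m=\frac{2^m}{n}\Big(\sum_i\xi_i^{(1)}(2^{-m})\Big)\Big(\sum_i\xi_i^{(2)}(2^{-m})\Big).$$
The common marginals are known, so $Y_m$ is a function of the sorted samples. By (5.1),
$$\delta_m:=E_{P_\varepsilon}Y_m-E_{P_0}Y_m\ge c\,\varepsilon(2^m).$$
Hence $\sigma_n:=\sum_{2\le 2^m\le n}\delta_m^2\to\infty$.

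Let $1/n\le s\le t$. Write $\xi,\xi'$ for the two centred indicators of one observation at level $s$, and $\zeta,\zeta'$ for those at level $t$. The covariance of the corresponding products of sums is
$$n\operatorname{Cov}(\xi\xi',\zeta\zeta')+n(n-1)\big(E\xi\zeta\;E\xi'\zeta'+E\xi\zeta'\;E\xi'\zeta\big).$$
All four variables are bounded by one, and $E|\xi|,E|\xi'|\le2s$. The covariance is therefore at most $4ns+8n^2s^2\le12n^2s^2$ in absolute value. Thus $|\operatorname{Cov}(Y_m,Y_{m'})|\le12\cdot2^{-|m-m'|}$ under either law.

It follows that $\sigma_n^{-1}\sum_m\delta_m(Y_m-E_{P_0}Y_m)$ has variance at most $36/\sigma_n$. Its mean is 0 under $P_0$ and 1 under $P_\varepsilon$. Take $N_n=\lceil n/3\rceil$ if it is below $1/2$, and $N_n=\lceil\sqrt n\rceil$ otherwise. Both required properties follow from (3.1). $\square$

**Example 5.2.** Nguyen and Samorodnitsky (2013) test their method on the bivariate Cauchy law on the positive quadrant. With $s_j=\sin(\pi u_j/2)$, the density of $U$ is
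$$\frac\pi2\,\frac{s_1s_2}{(s_1^2+s_2^2-s_1^2s_2^2)^{3/2}}=\frac{u_1u_2}{(u_1^2+u_2^2)^{3/2}}\big(1+O(\|u\|^2)\big).$$
So $b(t)=O(t^2)$, and the rate $n^{-2/5}$ is attainable.

Add to this law a small multiple of $P_\varepsilon-P_0$, where $\varepsilon(s)=s^{-\beta}/2$ and $0<\beta<2$. The marginal quantile at level $1-t$ is of order $1/t$. By the calculation in Example 5.1, the largest change of $H$ on $[0,t]^2$ is therefore of order $t^{1+\beta}$. We obtain a matched law with the same tail measure and bias exponent $\beta$.

By (4.4), any marginal rule with risk $O(n^{-2/5})$ at the Cauchy law has risk at least $cn^{-\beta/5}$ at the new law. For $\beta=1$ this is $n^{-1/5}$, while $n^{-1/3}$ is attainable.

## 6. Consequences for CoVaR

CoVaR with two institutions in distress is a quantile of the loss of a third, conditional on both distress events. A basic feature of this conditional law is
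$$\chi=\lim_{t\downarrow0}P\big(U^{(1)}\le t\mid U^{(2)}\le t,\ U^{(3)}\le t\big).$$
The rank method estimates it by
$$\hat\chi_k=\frac{\#\{i:\ r_i^{(1)},r_i^{(2)},r_i^{(3)}\le k\}}{\#\{i:\ r_i^{(2)},r_i^{(3)}\le k\}},$$
with $0/0=0$. The integral in (2.2) involves only bivariate marginals. A marginal rule can therefore miss even an abrupt change in three-way dependence.

**Proposition 6.** *Let $d=3$ and $\alpha=1$. For every $\eta>0$ there is $P\in\mathcal P$ with $\chi>1-\eta$ and the following property. Let $N_n$ be marginal rules and $k_n\to\infty$ integers such that $N_n/k_n\to\infty$ and $N_n/n\to0$ in $P$-probability. Then there are laws $P_n$, with the bivariate marginals and the tail measure of $P$, such that for samples of size $n$ from $P_n$,*
$$\hat\chi_{k_n}\to\chi\ \text{ in probability},\qquad P_n(\hat\chi_{N_n}<\eta)\to1 .$$

The laws vary with $n$, so this does not contradict consistency at a fixed law.

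*Proof.* Fix a small $\tau>0$ and let $V'$ be uniform on $[0,1]^3$. Independently, let $\xi$ be uniform on the binary triples whose sum has parity $i\in\{0,1\}$. Set $V=V'$ with probability $\tau$, and $V=(1-\tau)\xi+\tau V'$ otherwise. Call the resulting density $g_i$.

The densities $g_0,g_1$ are bounded above and below on the cube. They have the same bivariate marginals, and $EV_j=1/2$. Put
$$\chi_i=\frac{E_{g_i}\min(V_1,V_2,V_3)}{E_{g_i}\min(V_2,V_3)} .$$
As $\tau\to0$ we have $\chi_0\to0$ and $\chi_1\to1$. Choose $\tau$ so that $\chi_0<\eta$ and $\chi_1>1-\eta$. If $V$ has density $g_i$ and is independent of $\Theta$, then for $Z=\Theta V$ and nonempty $I$,
$$\Pr\big(U^{(j)}\le t,\ j\in I\big)=2t\,E_{g_i}\min_{j\in I}V_j,\qquad t\le1/2 . \tag{6.1}$$

Let $P$ be this law for $i=1$, so that $\chi=\chi_1$. To define $P_n$, use $g_1$ when $\Theta>n/(2k_n)$ and $g_0$ otherwise. Under $P_n$, the probability in (6.1) equals its value for $g_1$ when $t\le k_n/n$. For all $t\le1/2$ it is within $2k_n/n$ of its value for $g_0$.

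The laws $P_n$ and $P$ are matched, with $A=0$ and $\kappa$ independent of $n$. By Theorem 3, $N_n/k_n\to\infty$ and $N_n/n\to0$ in $P_n$-probability as well. Inclusion–exclusion and (3.1) now give $\hat\chi_{k_n}\to\chi_1$ and $\hat\chi_{N_n}\to\chi_0$ in $P_n$-probability. $\square$

## Appendix A. Proof of Theorem 3

We join $P$ to $P'$ by a line segment and show that the score of the broken sample has exponential tails along the segment, uniformly in $n$.

**Labelling the sample.** For $m\ge0$ let $B_m=[0,2^m]^d$, let $Q_m$ be the uniform law on $B_m$, and put
$$\omega_m=\kappa\,2^{-m\alpha-1},\qquad\mu_m=n\omega_m .$$
The density of $\sum_m\omega_mQ_m$ is at most $\kappa w_d$. A law satisfying (2.1) can therefore be sampled as follows. With probability $\omega_m$, an observation receives label $m$ and is drawn from $Q_m$. With the remaining probability it is unlabelled and is drawn from the normalized remainder.

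Let $I_m$ be the set of indices with label $m$, and $n_m=|I_m|$. Let $\mathcal G$ be generated by the seed, the labels, the unlabelled observations, and the $d$ sorted coordinate lists within each $I_m$. Then $\mathcal M_n\subset\mathcal G$. Since each $Q_m$ is a product measure, we have the following.

**(A.1)** *Given $\mathcal G$, the entries of the lists are assigned to the indices in $I_m$ by uniform random permutations, independent over $m$ and over the coordinates.*

**Decomposing the difference.** A function on $[0,2^m]^J$ is *canonical* if its integral in each single variable is zero. In the next lemma $B_m=[0,2^m]^q$ and $B_{-1}=\emptyset$. Identities are understood almost everywhere.

**Lemma A.1.** *Let $1\le l<q$, and let $(a_m)_{m\ge0}$ be nonincreasing. Suppose that $|g|\le a_mw_q$ on $B_m\setminus B_{m-1}$ for each $m$, and that all $l$-dimensional marginals of $g$ vanish. Then*
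$$g(z)=\sum_{m\ge0}2^{-m(\alpha+q)}1_{B_m}(z)\sum_{|J|>l}h_{m,J}(z_J),$$
*where $h_{m,J}$ is canonical and $|h_{m,J}|\le Ka_m$, with $K=K(q,\alpha)$.*

*Proof.* Let $E_I$ denote averaging over $[0,2^m]$ in the coordinates outside $I$. The Hoeffding decomposition writes a function on $B_m$ as the sum of its canonical components, the one indexed by $J$ being obtained by applying $\sum_{I\subset J}(-1)^{|J\setminus I|}E_I$.

If $|I|\le l$, the $I$-marginal of $g$ vanishes. Hence, for $z_I\in[0,2^m]^I$,
$$|E_Ig(z_I)|=2^{-m(q-|I|)}\Big|\int_{\|y\|>2^m}g(z_I,y)\,dy\Big|\le Ka_{m+1}2^{-m(\alpha+q)} .$$
Let $\Pi_m$ be the sum of the components of $g$ on $B_m$ with $|J|\le l$, extended by zero. It obeys the same bound.

Put $G_m=g1_{B_m}-\Pi_m$ and $G_{-1}=\Pi_{-1}=0$. All $l$-dimensional marginals of $G_m$ vanish, and $G_m\to g$. The difference
$$G_m-G_{m-1}=g1_{B_m\setminus B_{m-1}}-\Pi_m+\Pi_{m-1}$$
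is supported in $B_m$, is bounded by $Ka_m2^{-m(\alpha+q)}$, and has vanishing $l$-dimensional marginals. Its Hoeffding components on $B_m$ thus vanish for $|J|\le l$, and the others are bounded by $2^q$ times its supremum. Summing over $m$ proves the lemma. $\square$

Each bivariate marginal $\Delta_J$ is bounded by $Kw_2$ and has vanishing one-dimensional marginals. Apply the lemma to it with $q=2$, $l=1$, $a_0=K$ and $a_m=a(2^{m-1})$ for $m\ge1$. Since $a$ is nonincreasing, (2.2) gives $\sum_ma_m^2\le K$. Lift the resulting decomposition to $d$ dimensions by setting
$$\tilde\Delta_J(z)=\sum_m2^{-m(\alpha+d)}1_{B_m}(z)\,h_{m,J}(z_J).$$
This function is bounded by $Kw_d$. Its $J$-marginal is $\Delta_J$, and its other bivariate marginals vanish.

Consequently $\Delta-\sum_{|J|=2}\tilde\Delta_J$ is bounded by $Kw_d$ and has vanishing bivariate marginals. It is zero if $d=2$. If $d\ge3$, apply the lemma to it with $q=d$, $l=2$ and a constant sequence. After multiplying the functions $h_{m,J}$ by $2/\kappa$, we obtain
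$$\Delta(z)\,dz=\sum_m\omega_m\sum_{|J|\ge2}h_{m,J}(z_J)\,Q_m(dz). \tag{A.2}$$
Here every $h_{m,J}$ is canonical and bounded by $K$, and $|h_{m,J}|\le Ka_m$ when $|J|=2$.

**The score.** Let $P_t=(1-t)P+tP'$, which satisfies (2.1) for $0\le t\le1$. For $\Gamma\in\mathcal M_n$, the probability $\varphi(t)$ of $\Gamma$ under sampling from $P_t$ is a polynomial in $t$. Differentiating the product measure and using (A.2),
$$\varphi'(t)=E_t\Big[1_\Gamma\sum_m\sum_{|J|\ge2}\sum_{i\in I_m}h_{m,J}\big((Z_i^{(j)})_{j\in J}\big)\Big].$$
Conditioning on $\mathcal G$ and using (A.1) gives $\varphi'(t)=E_t[1_\Gamma S]$, where $S=\sum_{m,J}S_{m,J}$ and
$$S_{m,J}=n_m^{1-|J|}\sum_{(i_j)\in I_m^J}h_{m,J}\big((Z_{i_j}^{(j)})_{j\in J}\big).$$
We set $S_{m,J}=0$ if $n_m=0$. We claim that, uniformly in $n$ and $t$,
$$\|S\|_p\le Kp,\qquad p\ge2, \tag{A.3}$$
where $\|\cdot\|_p$ is the $L^p$ norm.

The bound for a single term is the usual one for decoupled canonical $U$-statistics; see de la Peña and Giné (1999). Bi, Schmitzer and Stier (2026) use a similar estimate for bivariate broken samples. Let $X_i$ be independent and centred conditionally on some $\sigma$-field. Symmetrization and the inequalities of Khintchine and Minkowski give
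$$\Big\|\sum_iX_i\Big\|_p\le2\sqrt p\,\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}.$$
Condition on the labels and apply this inequality once for each coordinate in $J$. Combining the result with the trivial bound, we get
$$\big(E_t[\,|S_{m,J}|^p\mid\text{labels}\,]\big)^{1/p}\le\|h_{m,J}\|_\infty\ n_m\min\big\{1,(4p/n_m)^{|J|/2}\big\}. \tag{A.4}$$

Suppose $|J|=2$. The right side of (A.4) is then at most $Ka_mp$. Given the labels, the variables $S_{m,J}$, $m\ge0$, are independent and centred. Expand the exponential and use $p!\ge(p/e)^p$. For a sufficiently small constant $c$ this yields
$$E_t[e^{\pm cS_{m,J}}\mid\text{labels}]\le1+Ka_m^2 .$$
Since $\sum_m a_m^2\le K$, we have $E_t\exp(c|\sum_mS_{m,J}|)\le K$. Hence $\|\sum_mS_{m,J}\|_p\le Kp$.

Suppose $|J|\ge3$. The terms with $\mu_m\le p$ have total absolute value at most $KX$, where $X=\sum_{\mu_m\le p}n_m$ is binomial with mean $\mu\le Kp$. From $Ee^{X-2\mu}\le1$ we get $\|X\|_p\le2\mu+p\le Kp$.

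If $\mu_m>p$, the event $n_m<\mu_m/2$ has probability at most $e^{-\mu_m/8}$. Splitting on this event in (A.4) gives
$$\|S_{m,J}\|_p\le Kp^{3/2}\mu_m^{-1/2}+K\mu_me^{-\mu_m/(8p)}\le Kp\,(p/\mu_m)^{1/2}.$$
The sequence $(\mu_m)$ is geometric, so these bounds sum to at most $Kp$. This proves (A.3).

**Integrating the score.** We may assume $\varphi(0)>0$, and then $\varphi(t)\ge(1-t)^n\varphi(0)>0$ for $t<1$. By Hölder's inequality and (A.3), $|\varphi'|\le Kp\,\varphi^{1-1/p}$. The choice $p=\log(e^2/\varphi)\ge2$ makes $\varphi^{-1/p}\le e$. Therefore
$$\Big|\frac d{dt}\log\log\frac{e^2}{\varphi(t)}\Big|\le K .$$
Integration gives $\log(e^2/\varphi(1))\le e^K\log(e^2/\varphi(0))$. Thus $\varphi(0)\le e^2\varphi(1)^c$ with $c=e^{-K}$. The assumptions are symmetric in $P$ and $P'$, so the theorem follows. $\square$

## Appendix B. Proof of Theorem 1

We first verify (3.1). Its first part is the triangle inequality. For the second, let $H_n$ be the empirical version of $H$, and put
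$$W(s)=\sup\{n|H_n(u)-H(u)|:\ u\in[0,1]^d,\ \|u\|\le s/n\}.$$
For a Vapnik–Chervonenkis class of subsets of a set of probability $q$, the expected supremum of the absolute centred counts is at most $K\sqrt{nq}$, with $K$ depending only on the index of the class (van der Vaart and Wellner (1996), Theorem 2.14.1). Here $q\le ds/n$, so $EW(s)\le K\sqrt s$.

We have $k\hat\ell_k(x)=nH_n(v)$, where $v_j$ is the $\lfloor kx_j\rfloor$th smallest of the $U_i^{(j)}$, and $v_j=0$ if $kx_j<1$. If $W(2k)\le k$, evaluating $H_n$ on the axes shows that $\|v\|\le2k/n$ and $|nv_j-kx_j|\le W(2k)+1$. Since $H$ is 1-Lipschitz in each coordinate,
$$kD_n(k)\le(d+1)\big(W(2k)+1\big). \tag{B.1}$$
If $W(2k)>k$, then (B.1) holds because $D_n(k)\le d$. Splitting the range of $j$ into dyadic blocks gives
$$E\max_{k\le j\le n}D_n(j)\le K\sum_{i\ge0}\frac{EW(2^{i+2}k)+1}{2^ik}\le Kk^{-1/2}.$$

The next lemma shows that a marginal rule cannot find a value of $k$ at which the error is accidentally small.

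**Lemma B.1.** *For $P\in\mathcal P$, every marginal rule $N$ and every $0<\delta\le1$,*
$$P\big(\sqrt N\,L_n(N)\le\delta\big)\le K\delta,$$
*where $K$ depends only on $\alpha$ and $\kappa$.*

*Proof.* Taking $x=(1/(2k),0,\dots,0)$ shows that $L_n(k)\ge1/(2k)$. We may therefore restrict attention to the event $N\ge(2\delta)^{-2}$.

Label the sample as in Appendix A. For $j=1,2$, let $T_{m,j}$ be the number of observations whose $j$th coordinate exceeds $2^{m-1}$. Let $n_{m,j}$ be the number of these with label $m$. By (2.1), $ET_{m,j}\le K_0\mu_m$ with $K_0=2^{\alpha+1}\kappa^{-2}$. Both $n_{m,j}$ and $n_m-n_{m,j}$ are binomial with mean $\mu_m/2$.

Call $m$ *good* if, for $j=1,2$,
$$T_{m,j}\le2K_0\mu_m,\qquad n_{m,j}\in[\mu_m/4,\mu_m],\qquad n_m-n_{m,j}\in[\mu_m/4,\mu_m].$$
By Chebyshev's inequality, $m$ fails to be good with probability at most $K/\mu_m$.

Let $M$ be the least $m\ge0$ with $2K_0\mu_m\le N$. Then $\mu_M\ge cN$. This follows from minimality if $M>0$, and from $N\le n$ if $M=0$. The probability that $N\ge(2\delta)^{-2}$ and $M$ is not good is thus at most
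$$\sum_{m:\ \mu_m\ge c\delta^{-2}}K/\mu_m\le K\delta^2 .$$

Now condition on $\mathcal G$, which determines $N$, $M$ and all the counts above. Suppose that $M$ is good and $N\ge(2\delta)^{-2}$. The point $x=(T_{M,1}/N,\,T_{M,2}/N,\,0,\dots,0)$ lies in $[0,1]^d$, and
$$N\hat\ell_N(x)=T_{M,1}+T_{M,2}-Y,$$
where $Y$ counts the observations whose first two coordinates both exceed $2^{M-1}$.

By (A.1), the contribution of $I_M$ to $Y$ is conditionally independent of the other contributions. It is hypergeometric, with variance
$$\frac{n_{M,1}\,n_{M,2}\,(n_M-n_{M,1})(n_M-n_{M,2})}{n_M^2(n_M-1)}\ge c\mu_M\ge cN .$$
Hypergeometric laws are log-concave. A log-concave law on the integers with variance $\sigma^2$ has no atom larger than $1/\sigma$ (Bobkov et al. (2022), Theorem 1.1). So every conditional atom of $Y$ is at most $K/\sqrt N$.

The event $L_n(N)\le\delta/\sqrt N$ confines $Y$ to a $\mathcal G$-measurable set of at most $2\delta\sqrt N+1\le4\delta\sqrt N$ integers. Its conditional probability is therefore at most $K\delta$. $\square$

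*Proof of Theorem 1.* The events $\{N\le k\}$ and $\{N\ge k\}$ belong to $\mathcal M_n$, and each has $P'$-probability at least $1/2$. By Theorem 3, each has $P$-probability at least some $c_0=c_0(d,\alpha,\kappa,A)>0$.

Choose $\delta$ in Lemma B.1 so that $K\delta\le c_0/2$. Then $P(L_n(N)>\delta k^{-1/2})\ge c_0/2$, and hence
$$R_n(N,P)\ge ck^{-1/2}.$$
Using (3.1) and then this bound,
$$c_0\inf_{k/n\le t\le1}b(t)\le E_P\big[b(N/n)1\{N\ge k\}\big]\le R_n(N,P)+Kk^{-1/2}\le KR_n(N,P).$$
This proves (4.1). Finally, (3.1) gives $R_n(k,P)\le b(k/n)+Kk^{-1/2}$, so (4.2) follows when $b$ is almost increasing. $\square$

**The comparison with Lepski's rule.** Apply Bernstein's inequality at each point of $n^{-1}\mathbb Z^d\cap[0,1]^d$, and use monotonicity between grid points. With probability at least $1-1/n$, this gives $W(2j)\le K\sqrt j\log n$ for all $j\le n$. On that event, by (B.1),
$$L_n(j)\le b(j/n)+\tau_nj^{-1/2},\qquad j\le n,$$
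where $\tau_n=K_1\log n$ and $K_1$ depends only on $d$.

Let $\hat k$ be the largest $k$ such that $\sup_{[0,1]^d}|\hat\ell_k-\hat\ell_j|\le4\tau_nj^{-1/2}$ for all $j\le k$. For a law in $\mathcal P$ with bias exponent $\beta<\infty$ put $k_*=\lfloor n^{2\beta/(1+2\beta)}\rfloor$. If $\beta=\infty$, put $k_*=\lfloor t_0n\rfloor$, where $b(t_0)=0$.

For large $n$, on the event above, $L_n(j)\le2\tau_nj^{-1/2}$ for all $j\le k_*$. Hence $\hat k\ge k_*$ and $L_n(\hat k)\le6\tau_nk_*^{-1/2}$. Since $L_n\le d$, it follows from (4.3) that $R_n(\hat k,P)=O(\log n)\,R_n^*(P)$, as stated in Section 5.
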